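# Deciding a Quantitative Fragment of Probability Logic for Timed Probabilistic Systems at Almost All Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lanotte and Beauquier proved that model checking the probabilistic monadic logic of order is decidable for Semi Markov Processes (finite Markov decision processes) and Probabilistic Timed Automata when every probability threshold is 0 or 1. We extend their theorem to a quantitative fragment, at almost all rational thresholds. Besides qualitative operators, the fragment has inequalities on unconditional probabilities with any number of free natural variables, and inequalities on conditional probabilities with at most one. These inequalities have no free set variables, and all operators may be nested. Once the inner thresholds are fixed, an operator with one free variable has finitely many exceptional thresholds, and an unconditional operator with $k$ free variables has $O(\log^{k-1}Q)$ exceptional thresholds of denominator at most $Q$. Relaxing either restriction on variables gives undecidability on a whole interval of thresholds.

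## 1 Introduction

In a predicate logic of probability, a time variable can be quantified outside a probabilistic operator and used inside it. One can then ask whether there is a step at which a failure is likely, or whether the risk of a fault is small at every step, given that no answer has arrived yet.

Beauquier, Rabinovich and Slissenko [1] introduced such a logic for finite Markov chains. For non-nested unconditional operators with free natural variables, they proved that model checking is decidable for all thresholds outside a computable set of arbitrarily small length.

Lanotte and Beauquier [2] added nondeterminism and clocks. Their main theorem states that *qualitative* formulae, whose thresholds are 0 or 1, can be checked on Semi Markov Processes and on Probabilistic Timed Automata. Their quantitative result rests on [1]. It therefore needs urgent semantics and a region graph without nondeterminism.

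In this paper we prove decidability at almost all thresholds in the presence of nondeterminism, under both classical and urgent semantics. A formula may nest three kinds of operators in any way:

- qualitative operators, without restriction;
- inequalities on unconditional probabilities whose free variables are natural variables;
- inequalities on conditional probabilities with at most one free variable, which is a natural variable.

We also bound the number of exceptional thresholds. This matters because thresholds are rational, and a set of measure zero could contain them all. The restrictions on free variables cannot be relaxed. Equality with a threshold strictly between 0 and 1 is covered only for systems without nondeterminism.

Conditional operators are the main difficulty. The probability of the condition may tend to zero, so additive approximations do not decide the comparison. We need the exact sign of a value iteration started from a vector with entries of both signs. We show that, for generic thresholds, this iteration has an exponential-polynomial leading part along residue classes. We then turn the leading part into a finite certificate.

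Section 2 fixes the logic and the notation. Section 3 studies the iteration of max-linear maps. Section 4 proves the results for Semi Markov Processes, and Section 5 transfers them to Probabilistic Timed Automata. Section 6 gives an example, and Section 7 compares the results with earlier work.

## 2 Basic notions

### 2.1 The logic

We use the terminology of [2]. A *Semi Markov Process* $M$ has finitely many states, labelled by sets of atomic propositions, and an initial state. Each state has a finite nonempty set of enabled symbols, and each enabled symbol determines a rational distribution on successor states. If every state enables exactly one symbol, $M$ is a *Markov Process*. An *adversary* $A$ maps each finite run to a symbol enabled in its last state. It induces a measure $\mu^A$ on the infinite runs from the initial state.

**Definition 1** *The formulae of $PMLO$ are given by*

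$$\phi ::= B(t)\mid t<t'\mid t\in X\mid \exists P_{\sim p}(\phi_1|\phi_2)\mid \exists t.\phi_1\mid\exists X.\phi_1\mid\neg\phi_1\mid\phi_1\vee\phi_2,$$

*where $p\in[0,1]$ is rational and $\sim\ \in\{<,\le,=,\ne,\ge,>\}$. Natural variables $t$ range over $\mathbb N$, and set variables $X$ over finite subsets of $\mathbb N$. The atom $B(t)$ says that $B$ labels step $t$ of the run. The operator $\exists P_{\sim p}(\phi_1|\phi_2)$ holds under a valuation if some adversary $A$ satisfies $m_1\sim p\,m_2$, where*

$$m_1=\mu^A(\phi_1\wedge\phi_2),\qquad m_2=\mu^A(\phi_2).$$

The operator is *unconditional*, written $\exists P_{\sim p}(\phi_1)$, if $\phi_2$ is *true*. Formulae without probabilistic operators form the logic $WMLO$. A $WMLO$-formula is *pure* if it has no atom $B(t)$. For closed $\phi$, we write $M\models\phi$ if $\phi$ holds on every run from the initial state.

We use the effective translations between $WMLO$ and finite automata [3]. In particular, $M\models\phi$ is decidable for $\phi\in WMLO$.

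A *parametrized* formula has distinct parameters $\alpha_1,\dots,\alpha_\ell$ in place of some thresholds. Its instance at $\bar p=(p_1,\dots,p_\ell)$ is written $\phi_{\bar p}$.

**Definition 2** *A parametrized formula is* admissible *if each of its probabilistic operators is of one of the following kinds:*

1. *$\exists P_{\sim p}(\phi_1|\phi_2)$ with $p\in\{0,1\}$;*
2. *$\exists P_{\sim\alpha}(\phi_1)$, where $\sim$ is not $=$ and no set variable is free;*
3. *$\exists P_{\sim\alpha}(\phi_1|\phi_2)$, where $\sim$ is not $=$, no set variable is free, and at most one natural variable is free.*

### 2.2 Max-affine maps

Vectors are compared coordinatewise, and $x\ll x'$ means strict inequality in every coordinate. The norm is the sup-norm, and $\mathbf 1$ is the all-ones vector. The letter $C$ denotes constants that may change from line to line.

A sequence is *negligible* if it is $O(\theta^t)$ for some $\theta<1$. A sequence $y$ has a property *along the class* of $r$ modulo $d$ if $t\mapsto y(r+dt)$ has it.

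Consider $n$ states. Each state $i$ has a finite nonempty set $Act(i)$ of actions, and each action $a$ has a nonnegative row vector $w_a$ and a real cost $c_a$. The map

$$F(x)_i=\max_{a\in Act(i)}(w_ax-c_a)$$

is called *max-affine*, and *max-linear* if all costs are zero. A *policy* $\sigma$ chooses one action per state, and $P_\sigma$ is the matrix of the chosen rows. Powers of max-affine (max-linear) maps are max-affine (max-linear).

Max-linear maps are monotone, positively homogeneous and subadditive. The *linear part* $L$ of $F$ is obtained by dropping the costs. It satisfies $|Fx-Fx'|\le L|x-x'|$. We call $L$ *power bounded* if $L^t\mathbf 1$ is bounded. If all rows have sum at most 1, then $F$ is *substochastic*, and hence nonexpansive.

**Theorem 3 ([4], [5], [6])** *Let $N=(3^n)!$. If $F:\mathbb R^m\to\mathbb R^m$, with $m\le n$, is nonexpansive in the sup-norm and has a fixed point, then $F^{Nt}x$ converges as $t\to\infty$ for every $x$.*

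From now on $N$ denotes this number.

## 3 Orbits of max-linear maps

### 3.1 Bounded orbits

Geometric convergence of value iteration is due to Schweitzer and Federgruen [7]. We need it in a uniform and effective form.

**Lemma 4** *Let $F$ be substochastic with $F(0)=0$. Let $G=F^N$, and let $\delta(x)$ be the distance from $x$ to the set of fixed points of $G$. For every integer $R$ there is $m$ such that $\delta(G^mx)\le\delta(x)/2$ whenever $\|x\|\le R$. If $F$ has rational coefficients, one can compute $m$.*

**PROOF.** By Theorem 3, $G$ and $G^N$ have the same fixed points. The ball $\|x\|\le R$ is invariant, and is a finite union of polytopes on which $G^N$ is affine. Hence there is $\kappa>0$ with
$$\delta(x)\le\kappa\|G^Nx-x\|$$
on this ball. This follows from Hoffman's error bound [8] on the polytopes containing a fixed point, and from compactness on the others.

Write $G(x)_i=\max_a(w_ax-c_a)$. Consider the cost vectors $c'$ with entries in $[0,2]$ and minimum zero at every state. Let $G_{c'}$ have the rows of $G$ and the costs $c'$. On the compact set of pairs $(c',e)$ with $\|e\|\le1$, the functions $\|G_{c'}^{m+N}e-G_{c'}^me\|$ are continuous and nonincreasing in $m$. They tend to zero by Theorem 3. By Dini's theorem, for some $m$ the function is at most $1/(2\kappa)$ everywhere.

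Now let $r=\delta(x)>0$, and let $z$ be a nearest fixed point. For $a\in Act(i)$ put
$$c'_a=\min\{2,(z_i-w_az+c_a)/r\}.$$
On the unit ball, an action of cost at least 2 never beats one of cost zero. Hence $G(z+re)=z+rG_{c'}e$ for $\|e\|\le1$, and the unit ball is invariant under $G_{c'}$. It follows that
$$\delta(G^mx)\le\kappa\|G^{m+N}x-G^mx\|\le r/2.$$

For given $m$, the conclusion of the lemma is a first-order sentence of real arithmetic. So $m$ can be found by search. □

**Lemma 5** *Let $F$ be max-affine, with $F(0)=0$ and power bounded linear part $L$. If $e(t+1)-Fe(t)$ is negligible, then $e$ is the sum of an $N$-periodic sequence and a negligible one.*

**PROOF.** Let $h$ be a limit point of the Cesàro means of $L^t\mathbf 1$. Subadditivity gives $Lh\le h$. Put $K=\{i\mid h_i=0\}$. The actions of states in $K$ are supported in $K$, and some $L^t\mathbf 1$ is at most $1/2$ on $K$. Thus $L^t\mathbf 1$ is negligible on $K$. Since $|Fx|\le L|x|$, so is $e$.

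Absorb the coordinates in $K$ into the error, and divide each remaining coordinate by $h_i$. We may then assume that $F$ is substochastic. The errors are summable, so $e$ is bounded. By Lemma 4,
$$\delta(e(t+Nm))\le\delta(e(t))/2+\text{negligible}.$$
Therefore $\delta(e(t))$ is negligible. Since $\|Gx-x\|\le2\delta(x)$, so is $e(t+N)-e(t)$, which proves the claim. □

Let $T$ be max-linear. The vectors whose orbit is bounded above form a downward closed convex cone $\mathcal B$, which is the same for all powers of $T$. Call $x$ *stable* if $x\ll\bar x$ for some $\bar x\in\mathcal B$. The stable points form an open, convex, downward closed set.

An action $a\in Act(i)$ is *tight* at a fixed point $z$ if $w_az=z_i$. Let $\partial_zT$ be the max-linear map formed by the tight actions. Then
$$T(z+x)\ge z+(\partial_zT)x,$$
with equality for small $x$. Iterating this from $x=\epsilon\mathbf 1$ shows that *$\partial_zT$ is power bounded if $z$ is stable*. This observation is from Akian, Gaubert and Lemmens [9].

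**Lemma 6** *Let $T$ be max-linear, and let $\Omega$ be a nonempty compact set of stable points with $T\Omega\subseteq\Omega$. Then $T$ has a stable fixed point, and $\Omega$ contains a fixed point of $T^N$.*

**PROOF.** By compactness there is $\epsilon_0>0$ such that $T^t(x+\epsilon_0\mathbf 1)$ is bounded above, uniformly in $t$ and $x\in\Omega$. Fix an orbit $z(s)$ in $\Omega$ and policy matrices $P_s$ with $z(s+1)=P_sz(s)$. Put $\Pi_{t,s}=P_{t-1}\cdots P_s$. For every $x$,
$$T^{t-s}x\ \ge\ z(t)+\Pi_{t,s}(x-z(s)).\tag{1}$$
Taking $x=z(s)+\epsilon_0\mathbf 1$ shows that the matrices $\Pi_{t,s}$ are uniformly bounded. By (1), every orbit is bounded below.

A limit point $\bar z$ of the Cesàro means of $z(s)$ lies in the convex hull of $\Omega$, so it is stable. It satisfies $T\bar z\le\bar z$. Hence its orbit decreases to a stable fixed point $\hat z$.

Put $L=\partial_{\hat z}T$, $e(s)=z(s)-\hat z$ and $c_s=\hat z-P_s\hat z\ge0$. Then $e(s+1)=P_se(s)-c_s$, and so
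$$\sum_{s<t}\Pi_{t,s+1}c_s=\Pi_{t,0}e(0)-e(t)\tag{2}$$
is bounded independently of $t$.

Fix $\epsilon>0$. The maps $L^m$ have a common Lipschitz constant. By Lemma 5, $L^{m+N}-L^m$ tends to zero pointwise, hence uniformly on bounded sets. Choose $m\ge1$ with $\|L^{m+N}e(s)-L^me(s)\|\le\epsilon$ for all $s$. The terms of (2) are nonnegative. So, for large $t$, some window $[r,r+m)\subseteq[0,t)$ contributes at most $\epsilon\mathbf 1$ to the sum.

For $r\le s\le r+m$ put $q(s)=L^{s-r}e(r)$ and $D(s)=e(s)-q(s)$. Then $D(r)=0$, $0\le D(s)\le C\mathbf 1$, and
$$D(s+1)\le P_sD(s)+Cc_s,$$
with $C$ independent of $\epsilon$. Indeed, in a coordinate where $P_s$ uses a tight action we have $q(s+1)\ge P_sq(s)$. In any other coordinate, $c_s$ is at least a fixed positive constant. Summing over the window gives $\Pi_{t,r+m}D(r+m)\le C\epsilon\mathbf 1$.

Apply (1) with $s=r+m$ and $x=T^Nz(s)\ge\hat z+L^Nq(s)$. We obtain
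$$T^Nz(t)-z(t)\ge\Pi_{t,s}\bigl(L^Nq(s)-q(s)-D(s)\bigr)\ge-C\epsilon\mathbf 1.$$
As $\epsilon$ is arbitrary, some $z\in\Omega$ satisfies $T^Nz\ge z$. The points $T^{Nj}z$ increase within $\Omega$ to a fixed point of $T^N$. □

### 3.2 Polynomial growth

The next two lemmas adapt classical material on dynamic programming with nonnegative matrices; see Sladký [10], Zijm [11] and Bondarenko [12]. We prove them in the form we need, by the vanishing discount method.

Write $\hat y(\rho)=\sum_t\rho^ty(t)$. A linear recurrent sequence is eventually a sum of terms $P_\lambda(t)\lambda^t$ with $P_\lambda$ polynomial. Its *polynomial part* is $P_1$.

**Lemma 7** *Let the $g_a$ be polynomials, let $\eta\ge0$ be negligible, and let $y$ be a polynomially bounded sequence with*
$$y_i(t+1)\ge w_ay(t)+g_a(t)-\eta(t)\qquad(a\in Act(i),\ t\ge0).$$
*Put $b=y(0)-\sum_t\eta(t)\mathbf 1$. For a policy $\tau$, define $\xi^\tau(0)=b$ and $\xi^\tau(t+1)=P_\tau\xi^\tau(t)+g_\tau(t)$. Suppose that the set $\Sigma$ of policies of spectral radius at most 1 is nonempty. Then some $\sigma\in\Sigma$ has the following properties.*

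1. *Along a sequence $\rho\uparrow1$, we have $\hat\xi^\tau(\rho)\le\hat\xi^\sigma(\rho)\le\hat y(\rho)$ for all $\tau\in\Sigma$.*
2. *Let $Z$ be the polynomial part of $\xi^\sigma$. The polynomials $\gamma_a(t)=Z_i(t+1)-w_aZ(t)-g_a(t)$, for $a\in Act(i)$, are eventually nonnegative, and they vanish for the actions of $\sigma$.*

**PROOF.** For $0<\rho<1$, minimise $\sum_ix_i$ subject to
$$x_i\ge b_i+\rho\bigl(w_ax+\hat g_a(\rho)\bigr)\qquad(a\in Act(i)).$$
The vector $\hat y(\rho)$ is feasible, and every feasible vector dominates $\hat\xi^\tau(\rho)$ for $\tau\in\Sigma$. So an optimum exists.

The dual program has variables $\pi_a\ge0$ and, for each state $j$, the equation
$$\sum_{a\in Act(j)}\pi_a=1+\rho\sum_a\pi_aw_{aj}.$$
A basic optimal solution has at most $n$ nonzero entries, and at least one at each state. It thus defines a policy $\sigma$ and a positive row vector $\pi$ with $\rho\pi P_\sigma\ll\pi$. Hence $\rho P_\sigma$ has spectral radius less than 1. By complementary slackness, the primal optimum is $\hat\xi^\sigma(\rho)$. One policy $\sigma$ occurs along a sequence $\rho\uparrow1$. It belongs to $\Sigma$ and satisfies the first claim.

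The slack of the constraint for $a$ at $\hat\xi^\sigma(\rho)$ is $\rho\hat\gamma_a(\rho)+O(1)$ as $\rho\uparrow1$. If $\gamma_a$ had a negative leading coefficient, this slack would tend to $-\infty$. Finally, taking polynomial parts in the recursion for $\xi^\sigma$ gives $\gamma_a=0$ for the actions of $\sigma$. □

A *scale* is either the zero sequence or a sequence $t^k\lambda^t$ with $k\in\mathbb N$ and algebraic *base* $\lambda>0$. There are countably many scales, and they are totally ordered by growth. We read $O(0)$ as "eventually zero", and use $o(f)$ only for $f\ne0$.

**Lemma 8** *Suppose that the rows are rational, that $\nu_i(t+1)=\min_{a\in Act(i)}w_a\nu(t)$, and that $\nu(t)\gg0$ for all $t$. Then each $\nu_i$ is $\Theta(f_i)$ for some scale $f_i$.*

**PROOF.** We use induction on $n$. Let $\lambda$ be the least spectral radius of a policy. It is positive because $0\ll\nu(t)\le P_\tau^t\nu(0)$ for every $\tau$. Dividing the rows by $\lambda$ and $\nu(t)$ by $\lambda^t$, assume $\lambda=1$. Then $\nu$ is polynomially bounded.

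Apply Lemma 7 to $y=-\nu$ with $g_a=0$ and $\eta=0$, and put $R=-Z$. The matrix $P_\sigma$ has spectral radius exactly 1. For a nonnegative left eigenvector $\pi$ of eigenvalue 1, the sequence $\pi\xi^\sigma(t)$ is a nonzero constant. So $R\ne0$.

The sequence $P_\sigma^t\nu(0)$ is nonnegative and has polynomial part $R$. Hence each nonzero $R_i$ is eventually positive, and no pole of the $i$th generating function on the unit circle has larger order than the pole at 1. Since $\nu(t)\le P_\sigma^t\nu(0)$, we get that $\nu_i=O(R_i)$ if $R_i\ne0$, and that $\nu_i$ is negligible otherwise.

For large $t$, the sequence $R$ satisfies the same recursion as $\nu$. By monotonicity, $\nu(t)\ge cR(t)$ eventually, for some $c>0$. So $\nu_i=\Theta(R_i)$ if $R_i\ne0$. The states with $R_i=0$ eventually use only actions supported among themselves, and the induction hypothesis applies to them. □

### 3.3 Robust orbits

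A sequence is *regular* if it is eventually zero or has the form
$$\lambda^t\bigl(P(t)+\text{negligible}\bigr),$$
with $\lambda>0$ algebraic and $P$ a nonzero real polynomial. An orbit with entries of both signs need not be regular along any class, since its dominant terms can cancel. The following definition excludes such cancellation. The idea of comparing an orbit with ordered neighbours to obtain generic behaviour goes back to Hirsch [13].

**Definition 9** *Let $T$ be max-linear with rational rows. A sequence $y$ is a* robust orbit *if $y(t+1)=Ty(t)$ for large $t$, and there are scales $\nu_i$, sequences $y^1,y^2,\dots$ and constants $c_m>0$ with the following properties.*

- *(R1) For each $m$ and all large $t$,*
$$y^m(t+1)\ge Ty^m(t),\qquad y^m(t)\ge y(t)+c_m\nu(t),\qquad y(t)\ge-C\nu(t).$$
- *(R2) If $y_i$ is $O(f)$, respectively $o(f)$, along some class, where $f$ is a scale, then the same holds for $y^m_i$ for all large $m$.*

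Note that $y_i=O(f)$ implies $\nu_i=O(f)$, and likewise for $o(f)$. Along a class modulo $d$, a robust orbit of $T$ is a robust orbit of $T^d$.

An action is *persistent* if it attains the maximum in $Ty(t)$ for infinitely many $t$. Draw an edge $i\to j$ if $w_{aj}>0$ for some persistent $a\in Act(i)$. A set of states is *closed* if no edge leaves it. Deleting the other actions and restricting to a closed set again gives a robust orbit.

**Lemma 10** *For a robust orbit $y$ and a scale $f$, the sets $\{i\mid y_i=O(f)\}$ and $\{i\mid y_i=o(f)\}$ are closed.*

**PROOF.** Let $y_i=O(f)$, choose $m$ with $y_i^m=O(f)$, and let $a\in Act(i)$ be persistent. At the infinitely many large $t$ where $a$ is optimal,
$$c_mw_a\nu(t)\le w_a\bigl(y^m(t)-y(t)\bigr)\le y_i^m(t+1)-y_i(t+1)=O(f(t)).$$
Scales are totally ordered, so $\nu_j=O(f)$ for all $j$ in the support of $w_a$. Thus $y_j\ge-Cf$ for these $j$. The inequality $w_ay(t)\le y_i(t+1)$ holds for all large $t$, and now gives $y_j\le Cf$. The proof for $o(f)$ is the same. □

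**Lemma 11** *Let $y$ be a robust orbit with $y=O(t^k\lambda^t)$. Suppose that the set $U$ of states $i$ with $y_i\ne o(t^k\lambda^t)$ is nonempty, and that $y_j$ is regular for $j\notin U$. Then, along every class modulo $N^2$, the sequence $\lambda^{-t}y_U(t)$ is a polynomial plus a negligible sequence.*

**PROOF.** Normalise so that $\lambda=1$. In this proof $w_a$ denotes the row restricted to $U$, and $T_U$ is the resulting map on $\mathbb R^U$. The hypothesis on the other states gives
$$\Bigl|y_i(t+1)-\max_{a\in Act(i)}\bigl(w_ay_U(t)+g_a(t)\bigr)\Bigr|\le\eta(t)\qquad(i\in U),\tag{3}$$
where $\eta$ is negligible and the $g_a$ are polynomials of degree less than $k$ (zero if $k=0$). Let $\Omega$ be the set of limit points of $y_U(t)/t^k$. It is compact and $T_U\Omega\subseteq\Omega$. So $\Omega$ lies in the cone $\mathcal B$ of $T_U$.

*Every $z\in\Omega$ is stable.* Choose $m$ such that $y^m$ is $O(t^k)$ on $U$ and $o(t^k)$ elsewhere. Refine a subsequence defining $z$ so that $y_U^m(t)/t^k$ converges, say to $z'$. Since $y^m_U(t+1)\ge T_Uy^m_U(t)-o(t^k)$, we have $z'\in\mathcal B$. Also $z'\ge z$, with strict inequality wherever $\nu_i=t^k$.

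For each remaining $j\in U$ we have $\nu_j=o(t^k)$, so all points of $\Omega$ are nonnegative at $j$. By the definition of $U$, some $z^{(j)}\in\Omega$ is positive at $j$. For small $\epsilon>0$, the vector $z'+\epsilon\sum_jz^{(j)}$ belongs to $\mathcal B$ and is strictly above $z$.

*The case $k=0$.* Put $G=T_U^N$. By Lemma 6, $G$ has a fixed point $z\in\Omega$. The map $\partial_zG$ is power bounded, and $G(z+x)=z+(\partial_zG)x$ for $x$ in a neighbourhood of zero.

Put $x(s)=y_U(t_0+Ns)-z$. As long as its earlier values lie in that neighbourhood,
$$\|x(s)\|\le C\Bigl(\|x(0)\|+\sum_{t\ge t_0}\eta(t)\Bigr).$$
Since $z\in\Omega$, we can choose $t_0$ so that $x(s)$ never leaves the neighbourhood. Lemma 5 applies to $x$ and $\partial_zG$. Applying $T_U$ up to $N-1$ times covers the other classes.

*The case $k\ge1$.* By Lemma 6, $T_U$ has a stable fixed point. A policy $\tau$ that is tight there has bounded powers. Apply Lemma 7 to (3), obtaining $\sigma$, $Z$ and the $\gamma_a$. Both $\xi^\tau$ and $y_U$ are $O(t^k)$. By the first part of that lemma, $Z$ has degree at most $k$.

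Let $z^*$ be the coefficient of $t^k$ in $Z$. Multiply $\hat\xi^\sigma(\rho)\le\hat y_U(\rho)$ by $(1-\rho)^{k+1}/k!$ and let $\rho\uparrow1$. The left side tends to $z^*$, and the limit points of the right side lie in the convex hull of $\Omega$. So $z^*$ is stable.

The coefficient of $t^k$ in $\gamma_a$ is $c_a=z_i^*-w_az^*$. It is nonnegative, and zero on $\sigma$. Hence $z^*$ is a fixed point of $T_U$, and $L=\partial_{z^*}T_U$ is power bounded.

We show that $e=y_U-Z$ is bounded. It is bounded below, because $e(t+1)\ge P_\sigma e(t)-\eta(t)\mathbf 1$ and $\sigma$ is tight at $z^*$. For the upper bound put
$$\zeta(t)=Kz^*+\sum_{s<t}\eta(s)L^{t-1-s}\mathbf 1.$$
This sequence is bounded, and it satisfies $\zeta_i(t+1)\ge w_a\zeta(t)+\eta(t)$ for all $a\in Act(i)$. For tight actions this is immediate. For the others it holds if the constant $K$ is large.

Take $z\in\Omega$ and $\bar x\in\mathcal B$ with $\bar x\gg z$. Choose $\kappa\in(0,1)$ with $z^*+\kappa(\bar x-z^*)\gg z$. For $t\ge t_0$ define
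$$Y(t)=Z(t)+\kappa t_0^k\bigl(T_U^{\,t-t_0}\bar x-z^*\bigr)+\zeta(t).$$
For large $t$ we have $\gamma_a(t)\ge\kappa c_at^k$. So, if $t_0$ is large,
$$Y_i(t+1)-w_aY(t)-g_a(t)\ \ge\ \gamma_a(t)-\kappa t_0^kc_a+\eta(t)\ \ge\ \eta(t).$$
Choosing $t_0$ far along a subsequence defining $z$, we also have $y_U(t_0)\le Y(t_0)$. By (3), $y_U(t)\le Y(t)$ for all $t\ge t_0$. Thus $e$ is bounded above.

Now $e_i(t+1)=\max_a(w_ae(t)-\gamma_a(t))$ up to a negligible error. An action with nonconstant $\gamma_a$ is eventually never optimal, since $e$ is bounded. An action with constant $\gamma_a$ is tight at $z^*$, since $k\ge1$. These actions define a max-affine map that fixes zero and has power bounded linear part. Lemma 5 completes the proof. □

**Proposition 12** *For every $n$ one can compute $d(n)$ such that every coordinate of a robust orbit with at most $n$ states is regular along every class modulo $d(n)$.*

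**PROOF.** Put $d(0)=1$. For $n\ge1$ put $d'=d(n-1)$, $J=d'N^2$ and $d(n)=J^n$. We argue by induction on $n$. We may assume that all actions are persistent and that $y$ is not eventually zero.

*Step 1: there is a nonzero scale $f$ with $y=O(f)$ and $y\ne o(f)$.*

Let $W$ be a strongly connected component that no edge enters from outside. Its complement is closed. So the coordinates outside $W$ are regular along the classes modulo $d'$, and along each class their absolute values have the order of a scale in the original time variable. Let $\varphi$ be the largest of these scales and of the $\nu_i$. Then $y\ge-C\varphi$, and $y_j=O(\varphi)$ outside $W$. If $\varphi\neq 0$, then $y\ne o(\varphi)$. So if $y=O(\varphi)$, we can take $f=\varphi$.

Otherwise, by Lemma 10, no coordinate in $W$ is $O(\varphi)$. Each of them therefore exceeds every multiple of $\varphi$ infinitely often. In particular $W$ contains an edge.

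Let $T_W$ be the map with rows and columns restricted to $W$. Brouwer's theorem gives a nonzero $h\ge0$ and $\Lambda>0$ with $T_Wh=\Lambda h$, and strong connectivity gives $h\gg0$. A policy attaining the maximum at $h$ has spectral radius $\Lambda$, so $\Lambda$ is algebraic. Let $\pi\ge0$ be a corresponding left eigenvector. Let $\lambda$ be the base of $\varphi$, with $\lambda=0$ if $\varphi=0$.

- Suppose $\Lambda>\lambda$. From $y_W(t+1)\le T_Wy_W(t)+C\varphi(t)h$ we get $y=O(\Lambda^t)$. Also
$$\pi y_W(t+1)\ge\Lambda\pi y_W(t)-C\varphi(t),\qquad \sum_{s\ge t}\Lambda^{t-s-1}\varphi(s)=O(\varphi(t)).$$
At some large $t$, the number $\pi y_W(t)$ exceeds $C$ times the last sum. From then on it is at least a positive multiple of $\Lambda^t$. Take $f=\Lambda^t$.

- Suppose $\Lambda\le\lambda$, and normalise so that $\lambda=1$. Along each class modulo $d'$, the sequence $y_W$ satisfies a recursion of the form (3), with some polynomials $g_a$ and with $w_ah\le h_i$. The recursion is nonexpansive in the sup-norm weighted by $h$. So $y_W$ is polynomially bounded, and all policies have spectral radius at most 1. Lemma 7 gives a polynomial $Z$ that eventually solves the recursion without error. By nonexpansiveness, $y_W-Z$ is bounded along the class. As $y_W\ne O(\varphi)$, the largest degree $k$ of these polynomials exceeds that of $\varphi$. Take $f=t^k$.

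*Step 2: regularity.*

Fix $r$. For $0\le j\le n$, let $U_j$ be the set of states that are not $o(f)$ along the class of $r$ modulo $J^j$. These sets decrease. They are nonempty, because $\|y(t+1)\|\le C\|y(t)\|$ and $y\ne o(f)$. Hence $U_j=U_{j+1}$ for some $j<n$.

Along the class modulo $J^j$, the complement of $U_j$ is closed by Lemma 10. By induction, its coordinates are regular along the class of $r$ modulo $J^jd'$. Along that class, the set of states that are not $o(f)$ is still $U_j$. Lemma 11 gives the required form on $U_j$ along the class modulo $J^{j+1}$. The polynomials are nonzero because $U_j=U_{j+1}$. Regularity passes to subclasses, so it holds modulo $J^n$. □

## 4 Semi Markov Processes

In this section we replace probabilistic operators by pure formulae. Until Section 4.4, we fix $M$ and consider one operator whose arguments $\phi_1,\phi_2$ are in $WMLO$. All algorithms are uniform in $M$ and the operator.

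### 4.1 Optimal values

A valuation of $k$ variables is encoded by a word $\beta_0\beta_1\ldots$ over $\{0,1\}^k$ with finitely many nonzero letters. Take deterministic Muller automata for $\phi_1\wedge\phi_2$ and $\phi_2$, reading this word together with the labels of a run. Let $S$ be the state set of their product with $M$, and let $s_0$ be its initial state. Each letter $\beta$ defines a max-linear map $T_\beta$ on $\mathbb R^S$ with rational stochastic rows. Its actions are the enabled symbols of $M$.

For real $p\in[0,1]$, let $u^p_s$ be the supremum of $m_1-pm_2$ from $s$ when all remaining letters are zero. Up to the constant $p$, this is the optimal expected reward when the events $\phi_1\wedge\phi_2$ and $\neg\phi_2$ earn 1 and $p$.

For finitely many $\omega$-regular events with nonnegative rational rewards, the optimal expected reward in a finite Markov decision process is rational, computable and attained [14]. A deterministic adversary attains it, because a randomised one is a mixture of deterministic ones.

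If $\beta_j=0$ for all $j>l$, backward induction gives
$$\sup_A\,(m_1-pm_2)=\bigl(T_{\beta_0}\cdots T_{\beta_l}u^p\bigr)_{s_0},\tag{4}$$
and the supremum is attained for rational $p$. So the sign of (4) decides both $\exists P_{>p}$ and $\exists P_{\ge p}$.

The other inequalities reduce to these. The operator $\exists P_{\le p}(\phi_1|\phi_2)$ is equivalent to $\exists P_{\ge1-p}(\neg\phi_1|\phi_2)$, and likewise for strict inequalities. The operator $\exists P_{\ne p}$ is the disjunction of $\exists P_{<p}$ and $\exists P_{>p}$.

We first recall the qualitative result, which has a short proof from (4).

**Proposition 13 ([2])** *For an operator with threshold 0 or 1, one can compute an equivalent pure formula.*

**PROOF.** Such an operator is constant, or states $\max_A\mu^A(\psi)>0$, or states $\max_A\mu^A(\psi)=1$, for a Boolean combination $\psi$ of its arguments. For $x\in[0,1]^S$, the set of positive coordinates of $T_\beta x$ depends only on that of $x$. The same holds for the coordinates equal to 1. So a finite automaton reading $\beta_l\ldots\beta_0$ decides the condition. □

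**Definition 14** *A parametrized operator $O_\alpha$ is* eliminable outside *$E\subseteq(0,1)$ if the following hold.*

1. *For rational $p\in[0,1]\setminus E$, one can compute a pure formula equivalent to $O_p$.*
2. *For rational $\epsilon>0$, one can compute a finite list of pure formulae and a finite union $H\subseteq(0,1)$ of rational intervals of total length less than $\epsilon$. For rational $p\in[0,1]\setminus H$, one can select from the list a formula equivalent to $O_p$.*

By Proposition 13, only $p\in(0,1)$ needs attention. An operator of kind 2 or 3 without free variables is eliminable outside $\emptyset$, because (4) can be computed.

### 4.2 Unconditional operators

**Proposition 15** *An operator of kind 2 with $k\ge1$ free variables is eliminable outside a countable set $E$ that is closed in $(0,1)$. The set $E$ contains $O(\log^{k-1}Q)$ fractions of denominator at most $Q$, and it is finite if $k=1$.*

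**PROOF.** The word of a valuation $v$ has the form $0^{l_1}\beta_1\cdots0^{l_j}\beta_j0^\omega$, with $j\le k$ and nonzero letters $\beta_i$. Call $l_1,\dots,l_j$ its *gaps*. We must compare $p$ with
$$V(v)=\max_A\mu^A(\phi_1)=\bigl(T_0^{l_1}T_{\beta_1}\cdots T_0^{l_j}T_{\beta_j}u^0\bigr)_{s_0}.$$

Compute $m\ge1$ by Lemma 4, for $F=T_0$ and $R=1$. For $x\in[0,1]^S$ and $h\ge1$, the point $T_0^{Nmh}x$ is within $2^{-h}$ of a fixed point of $T_0^N$. Hence
$$\|T_0^lx-T_0^{l'}x\|\le2\cdot2^{-h}\qquad\text{if } l,l'\ge Nmh \text{ and } l\equiv l'\pmod N.$$

Call $v$ *long* if some gap is at least $Nmh$. Its *$h$-reduct* is obtained by replacing every such gap $l$ by $Nmh+(l\bmod N)$. A valuation that is not long is its own reduct. All the maps $T_\beta$ are nonexpansive, so passing to the reduct changes $V$ by at most $r_h=2k2^{-h}$.

There are finitely many $h$-reducts, and $O(h^{k-1})$ of them are long. The set of valuations with a given reduct is defined by a pure formula.

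Let $E_h$ be the union of the closed intervals of radius $r_h$ centred at the values of the long reducts. If $p\notin E_h$, the sign of $V(v)-p$ depends only on the reduct of $v$. The operator is then a computable disjunction of the formulae for the reducts. The length of $E_h$ is $O(h^{k-1}2^{-h})$. This proves eliminability outside $E=(0,1)\cap\bigcap_hE_h$.

Distinct fractions of denominator at most $Q$ differ by at least $Q^{-2}$. Taking $h=O(\log Q)$ with $2r_h<Q^{-2}$ gives the count. For $k=1$ the number of intervals is bounded, so $E$ is finite.

Every point of $E$ is a limit of values $V(v)$. Along a subsequence, the nonzero letters are fixed, and each gap is constant or tends to infinity in one class modulo $N$. These data eventually determine every $h$-reduct, so they determine the limit. Thus $E$ is countable. □

### 4.3 Conditional operators

Consider an operator of kind 3 with free variable $t$, and put
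$$y^p(t)=T_0^tT_1u^p.$$
By (4), we need the sign of $y^p_{s_0}(t)$. The vector $y^p(t)$ is nonincreasing in $p$.

For each state $i$, scale $f$ and class, the thresholds $p$ with $y_i^p=O(f)$ along the class form an interval. The same holds for $o(f)$. Call a real $p\in(0,1)$ *generic* if it is not an endpoint of any of these intervals. All but countably many $p$ are generic. We will not need to decide genericity.

**Lemma 16** *One can compute $d$ such that, for every generic $p$, all coordinates of $y^p$ are regular along all classes modulo $d$.*

**PROOF.** Let $\underline\nu_s(t)$ be the infimum of $m_2$ from state $s$ for the word $0^t10^\omega$. Every adversary satisfies $|m_1-pm_2|\le m_2$. So $y^p\ge-\underline\nu$. Considering adversaries that approach the supremum for $p$, we also obtain
$$y^q\ge y^p+(p-q)\max(\underline\nu,|y^p|)\qquad(q<p).\tag{5}$$

The sequence $\underline\nu$ satisfies the minimum recursion of Lemma 8 with the rows of $T_0$. The support of $\underline\nu(t)$ determines that of $\underline\nu(t+1)$. So the support is eventually constant along every class modulo $d_0=(2^{|S|})!$. Apply Lemma 8 to the rows of $T_0^{d_0}$ restricted to this support. It shows that along the class each $\underline\nu_i$ has the order of a scale $\nu_i$, possibly zero.

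Let $p$ be generic and let $q_m\uparrow p$ with $q_m<p$. Along each class modulo $d_0$, the sequences $y^{q_m}$ satisfy (R1) by (5), and (R2) by genericity. So $y^p$ is a robust orbit there. By Proposition 12 we can take $d=d_0\,d(|S|)$. □

Fix a class modulo $d$, reindex $y^p$ along it, and put $G=T_0^d$. An *exponential polynomial* is a finite sum of terms $c\,t^k\lambda^t$ with real algebraic $c$ and $\lambda>0$. Its sign is constant from a computable point on.

An *upper certificate* for $p$ consists of a vector $Y$ of exponential polynomials and an integer $t_0$ such that
$$y^p(t_0)\le Y(t_0),\qquad GY(t)\le Y(t+1)\quad(t\ge t_0).$$
It implies $y^p(t)\le Y(t)$ for all $t\ge t_0$. A *lower certificate* $X$ is defined by reversing both inequalities. For rational $p$, it is decidable whether given data form a certificate.

**Lemma 17** *Every generic $p$ has an upper and a lower certificate whose coordinates have the same eventual signs as those of $y^p$.*

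**PROOF.** Write $y=y^p$. Each $|y_i|$ has the order of a scale. Choose a generic $q<p$ so close to $p$ that $y_i^q=O(|y_i|)$ for all $i$. Put $D=y^q-y$. By (5), $D_i=\Theta(|y_i|)$. Dropping the negligible terms from the regular forms of $y_i$ and $y_i^q$ changes them by $O(\theta^tD_i(t))$, for some $\theta<1$.

Choose a rational $\vartheta\in(\theta,1)$, and $\kappa_0\in(0,1)$ such that eventually $\kappa_0D\le|y|/2$. Put
$$\kappa(t)=\kappa_0(1-\vartheta^t),\qquad Y=y+\kappa D,\qquad X=y-\kappa D.$$
The increment $\Delta(t)=\kappa(t+1)-\kappa(t)$ is a positive multiple of $\vartheta^t$.

Take convex combinations of the orbits $y$ and $y^q$, first with weight $\kappa(t)$ and then with weight $\kappa(t+1)$. For every action $a\in Act(i)$ of $G$, this gives
$$Y_i(t+1)-w_aY(t)\ \ge\ \Delta(t)\max\{D_i(t+1),\,w_aD(t)\}.$$
If $a$ is optimal for $y$ at time $t$, then $w_aD(t)\le D_i(t+1)$. Hence, for such $a$,
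$$w_aX(t)-X_i(t+1)\ \ge\ \Delta(t)\max\{D_i(t+1),\,w_aD(t)\}.$$

Now drop the negligible terms of $y$ and $y^q$ in the definitions of $X$ and $Y$. Since $\theta<\vartheta$, the margins above absorb the errors. For all large $t$ we therefore have
$$GY(t)\le Y(t+1),\qquad GX(t)\ge X(t+1),\qquad X+\tfrac{\kappa_0}{2}D\le y\le Y-\tfrac{\kappa_0}{2}D.$$
The eventual signs of $X$ and $Y$ are those of $y$.

It remains to make the coefficients algebraic. Consider the expressions $X_i$, $Y_i$, $Y_i(t+1)-w_aY(t)$ and $w_aX(t)-X_i(t+1)$. Their coefficients are finitely many linear forms, over the real algebraic numbers, in the coefficients of $X$ and $Y$. The forms that vanish define a subspace in which algebraic points are dense. Choose such a point close enough to preserve the signs of the other forms. All eventual signs are then preserved. Every term occurring in $X_i$ or $Y_i$ is $O(D_i)$, so a small perturbation also preserves $X\le y\le Y$ for large $t$. □

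**Proposition 18** *An operator of kind 3 is eliminable outside a finite set.*

**PROOF.** Along each class modulo $d$, the eventual sign of $y^p_{s_0}$ is a nonincreasing function of generic $p$, with at most three values. It is therefore constant near every point of $(0,1)$, with at most two exceptions. Let $E$ consist of these at most $2d$ exceptions.

Call a rational interval $[p',p'']\subset(0,1)$ *certified* if, for every class, there are an upper certificate for $p'$ and a lower certificate for $p''$ with the same eventual sign at $s_0$. Certified intervals can be enumerated together with their certificates.

Every real $p\in(0,1)\setminus E$ lies in the interior of a certified interval. Indeed, take generic $p_1<p<p_2$ with the same eventual signs at $s_0$, and rationals with $p_1<p'<p<p''<p_2$. Lemma 17 gives upper certificates for $p_1$ and lower certificates for $p_2$. By monotonicity they are also certificates for $p'$ and $p''$.

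From a certified interval we compute $t_1$ with the following property. For all $p$ in the interval and all $t\ge t_1$, the sign of (4) is a known function of $t\bmod d$. Only finitely many sign sequences are compatible with this, and each is described by pure formulae. For rational $p$ we select the correct one by evaluating (4) at all $t<t_1$.

For the first part of Definition 14, enumerate certified intervals until one contains $p$. For the second, enumerate until the uncovered part $H$ of $(0,1)$ has length less than $\epsilon$. This happens by compactness, because $E$ is finite. □

### 4.4 Model checking

We can now prove the main theorem. Number the parameters so that inner operators precede the operators containing them.

**Theorem 19** *Let $M$ be a Semi Markov Process, and let $\phi$ be a closed admissible formula with parameters $\alpha_1,\dots,\alpha_\ell$. The following hold, uniformly in $M$ and $\phi$, for rational $\bar p\in[0,1]^\ell$.*

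1. *One can decide whether $M\models\phi_{\bar p}$, provided that $p_i\notin E_i$ for all $i$. Here $E_i\subseteq(0,1)$ depends only on $M$, $\phi$ and $p_1,\dots,p_{i-1}$. If the operator of $\alpha_i$ has $k$ free variables, then $E_i$ is empty for $k=0$ and finite for $k=1$. For $k\ge2$ it is countable, closed in $(0,1)$, and contains $O(\log^{k-1}Q)$ fractions of denominator at most $Q$, with a constant depending on the same data.*
2. *For every rational $\epsilon>0$, one can compute finite unions $H_1,\dots,H_\ell\subseteq(0,1)$ of rational intervals, each of total length less than $\epsilon$, such that $M\models\phi_{\bar p}$ is decidable whenever $p_i\notin H_i$ for all $i$.*

*In both cases one computes a $WMLO$-formula equivalent to $\phi_{\bar p}$ on $M$.*

**PROOF.** Eliminate the operators from the inside out, using Propositions 13, 15 and 18. A replacement introduces no free variables, so the remaining formula is still admissible. The process ends with a closed $WMLO$-formula, which can be checked on $M$. This proves the first part.

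For the second part, maintain a finite list of all formulae that can result from the eliminations made so far. Suppose that it has $m$ members when the operator of $\alpha_i$ is reached. Apply the second part of Definition 14 to each member, with $\epsilon/m$. Let $H_i$ be the union of the resulting sets. The next list is again finite. □

On a Markov Process there is only one adversary, so $\exists P_{=p}$ is the conjunction of $\exists P_{\le p}$ and $\exists P_{\ge p}$. In that case Theorem 19 also covers equality in operators of kinds 2 and 3.

The restrictions on free variables are necessary, as follows easily from classical results. Undecidability with free set variables, at a prescribed threshold, is due to van der Meyden and Patra [15].

**Proposition 20** *The second part of Theorem 19 fails, even for Markov Processes, if one admits either conditional operators with two free natural variables or unconditional operators with one free set variable. In each case there is a computable family of instances whose truth is undecidable and is the same for all parameter values in $(1/3,2/3)$.*

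**PROOF.** The second assertion implies the first, by taking $\epsilon<1/3$.

For conditional operators, let $M$ choose the propositions $B_1,B_2,B_3$ independently at every step after step 0, with probabilities $1/4$, $1/4$ and $2/3$. Put
$$\psi_1(s)=B_3(1)\wedge\forall u\in[1,s].\,(B_1(u)\wedge B_2(u)),\qquad \psi_2(t)=\neg B_3(1)\wedge\forall u\in[1,t].\,B_1(u).$$
These events are disjoint, and the ratio of their probabilities is $2\cdot4^{t-2s}$. For every $p\in(1/3,2/3)$, the operator $\exists P_{>p}(\psi_1|\psi_1\vee\psi_2)$ thus defines $t\ge2s$. The weak monadic theory of $(\mathbb N,<)$ with the doubling function is undecidable [16], [17].

For set variables we use the following result [18]. Given a probabilistic automaton that either accepts some word with probability at least $2/3$, or accepts every word with probability at most $1/3$, it is undecidable which case holds.

Let the alphabet be $\{0,\dots,m-1\}$. At every step after step 0, let $M$ independently draw a table giving a random successor for each state and letter of the automaton. The positive elements of a finite set $X$, read in increasing order modulo $m$, form a word. A $WMLO$-formula $\psi(X)$ can say that the run on this word, using the tables drawn at these positions, is accepting. For every $p\in(1/3,2/3)$, the formula $\exists X.\exists P_{>p}(\psi(X))$ distinguishes the two cases. □

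## 5 Probabilistic Timed Automata

We take Probabilistic Timed Automata, with their classical and urgent semantics, from [2]. We assume rational probabilities and an outgoing transition at every location. The logic has the additional atoms $x_t\sim c$, $x_t\sim y_t+c$ and $x_t^+\sim c$. Here $x_t$ is the value of clock $x$ at step $t$, and $x_t^+$ is its value just before the next transition. We write $\models_u$ for satisfaction under urgent semantics. Admissibility is defined as before.

The following reduction holds for arbitrary thresholds.

**Theorem 21 ([2], Theorems 24 and 29)** *For a Probabilistic Timed Automaton $\mathcal T$ and a closed formula $\phi$, one can compute Semi Markov Processes $R(\mathcal T,\phi)$ and $R^u(\mathcal T,\phi)$, and a formula $Trans(\phi)$, such that*
$$\mathcal T\models\phi\iff R(\mathcal T,\phi)\models Trans(\phi),\qquad \mathcal T\models_u\phi\iff R^u(\mathcal T,\phi)\models Trans(\phi).$$

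These two processes are region graphs, in which every step is split into a delay and a transition. They depend on $\phi$ only through its clock atoms. The map $Trans$ commutes with connectives and probabilistic operators, and restricts quantifiers to even positions. It also gives each natural variable $t$ a companion $\bar t$, constrained to equal $t+1$, at which the atoms $x_t^+\sim c$ are read.

**Theorem 22** *Let $\mathcal T$ be a Probabilistic Timed Automaton, and let $\phi$ be a closed admissible formula with clock atoms. Parts 1 and 2 of Theorem 19 hold for $\mathcal T\models\phi_{\bar p}$ and for $\mathcal T\models_u\phi_{\bar p}$.*

**PROOF.** In $Trans(\phi)$, replace every atom $B(\bar t)$ by $\exists t'.(t'=t+1\wedge B(t'))$. This preserves the meaning of the formula. Every probabilistic operator now has the same free variables as in $\phi$, so the formula is admissible. The region graphs do not depend on $\bar p$. Apply Theorems 21 and 19. □

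## 6 An example

A client waits for the answer of a server that is initially sound. At each step, a sound server answers with probability $1/4$, becomes faulty with probability $1/4$, and otherwise remains sound. A faulty server is controlled by the adversary. It may answer at once, or choose an action that keeps it silent with probability $1/4$ and answers otherwise.

The proposition $wait$ labels the two states without an answer, and $faulty$ labels the faulty one. Consider
$$suspect_p(t)=\exists P_{>p}\bigl(faulty(t)\,|\,wait(t)\bigr).$$
At step $t$ the server is sound and silent with probability $2^{-t}$. It is faulty and silent with maximal probability $2^{-t}-4^{-t}$. Both probabilities tend to zero, so the additive estimates of Section 4.2 do not settle the comparison. Here
$$y^p_{s_0}(t)=(1-2p)\,2^{-t}-(1-p)\,4^{-t},$$
and the only exceptional threshold in Proposition 18 is $1/2$. For instance, $suspect_{2/5}(t)$ is equivalent to $t\ge2$.

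The nested formula
$$\exists P_{>q}\bigl(\exists t.\ wait(t)\wedge suspect_p(t)\bigr)$$
is admissible. It says that, with probability greater than $q$, the client can be kept waiting until suspicion is justified. For $p=2/5$ it holds exactly when $q<7/16$.

## 7 Discussion

Theorems 19 and 22 contain the qualitative theorems of [2] as the case without parameters. They extend the quantitative results of [1] and [2], as stated in [2], to nondeterministic systems, to nested operators and to conditional operators with one free variable. By Proposition 20, no further pattern of free variables can be allowed.

Limits of matrix powers are used in [1], and by Bell and Semukhin [19] to decide cutpoint isolation for probabilistic automata on letter-bounded languages. Proposition 15 follows the same idea, with nonlinear maps in place of matrices. Varonka and Watanabe [20] use convergence to decide whether value iteration reaches a given vector other than its fixed point, in processes without end components.

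Optimal conditional probabilities of fixed events can be computed [21], [22]. Proposition 18 treats an infinite family of events indexed by the step, whose conditions may become exponentially unlikely. The growth results of [10], [11] and [12] are the closest predecessors of Proposition 12. The additional difficulty here is that positive and negative contributions compete at every scale.

Exceptional thresholds cannot be avoided altogether. Threshold emptiness is undecidable for probabilistic automata on languages $a_1^*\cdots a_k^*$ [23]. The random tables of Proposition 20 express this problem by one unconditional operator, with natural variables marking the ends of the blocks. Even with one variable and no nondeterminism, the problem at all thresholds is as hard as the Positivity problem for linear recurrences [24]. The recently announced algorithms for the Skolem problem and for Positivity of simple recurrences [25] concern linear iterations, and we do not use them.

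Some questions remain. We do not treat $\exists P_{=p}$ for $0<p<1$ under nondeterminism, because the probabilities attained by deterministic adversaries need not form an interval. We give no complexity bound, and no procedure for deciding whether a given threshold is exceptional. As in [2], adversaries of timed automata are not required to let time diverge.

## References

[1] D. Beauquier, A. Rabinovich, A. Slissenko. A logic of probability with decidable model checking. CSL 2002; *J. Logic Comput.* 16 (2006).

[2] R. Lanotte, D. Beauquier. A decidable probability logic for timed probabilistic systems. arXiv, November 2004; *Fundamenta Informaticae* (2009). Theorem numbers refer to the arXiv version.

[3] W. Thomas. Automata on infinite objects. *Handbook of Theoretical Computer Science*, vol. B, 1990.

[4] R. Sine. A nonlinear Perron–Frobenius theorem. *Proc. Amer. Math. Soc.* 109 (1990).

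[5] R. D. Nussbaum. Omega limit sets of nonexpansive maps: finiteness and cardinality estimates. *Differential Integral Equations* 3 (1990).

[6] B. Lemmens, M. Scheutzow. On the dynamics of sup-norm non-expansive maps. *Ergodic Theory Dynam. Systems* 25 (2005).

[7] P. J. Schweitzer, A. Federgruen. Geometric convergence of value-iteration in multichain Markov decision problems. *Adv. Appl. Probab.* 11 (1979).

[8] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49 (1952).

[9] M. Akian, S. Gaubert, B. Lemmens. Stability and convergence in discrete convex monotone dynamical systems. arXiv:1003.5346.

[10] K. Sladký. Bounds on discrete dynamic programming recursions II. *Kybernetika* 17 (1981).

[11] W. H. M. Zijm. Asymptotic expansions for dynamic programming recursions with general nonnegative matrices. *J. Optim. Theory Appl.* 54 (1987).

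[12] I. Bondarenko. Dynamics of piecewise linear maps and sets of nonnegative matrices. arXiv:math/0606047.

[13] M. W. Hirsch. Stability and convergence in strongly monotone dynamical systems. *J. Reine Angew. Math.* 383 (1988).

[14] C. Courcoubetis, M. Yannakakis. Markov decision processes and regular events. *IEEE Trans. Automat. Control* 43 (1998).

[15] R. van der Meyden, M. K. Patra. Undecidable cases of model checking probabilistic temporal-epistemic logic. arXiv:1511.03003.

[16] R. M. Robinson. Restricted set-theoretical definitions in arithmetic. *Proc. Amer. Math. Soc.* 9 (1958).

[17] C. C. Elgot, M. O. Rabin. Decidability and undecidability of extensions of second (first) order theory of (generalized) successor. *J. Symbolic Logic* 31 (1966).

[18] O. Madani, S. Hanks, A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* 147 (2003).

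[19] P. C. Bell, P. Semukhin. Decidability of cutpoint isolation for probabilistic finite automata on letter-bounded inputs. arXiv:2002.07660.

[20] A. Varonka, K. Watanabe. On piecewise affine reachability with Bellman operators. arXiv:2502.19923.

[21] C. Baier, J. Klein, S. Klüppelholz, S. Märcker. Computing conditional probabilities in Markovian models efficiently. TACAS 2014.

[22] M. Češka, S. Junges, L. van der Maas, F. Macák, T. Quatmann. Fast computation of conditional probabilities in MDPs and Markov chain families. arXiv:2605.11897.

[23] P. C. Bell, V. Halava, M. Hirvensalo. Decision problems for probabilistic finite automata on bounded languages. *Fundamenta Informaticae* 123 (2013).

[24] S. Akshay, T. Antonopoulos, J. Ouaknine, J. Worrell. Reachability problems for Markov chains. *Inform. Process. Lett.* 115 (2015).

[25] F. Baccetti. The Skolem problem in arbitrary order and positivity for simple recurrences. arXiv:2612.33319.
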